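\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Convex Optimization Approach to the Heavy Elastica:\\ Uniqueness and Shape of a Rod Hanging from Two Pins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inextensible rod that resists bending and hangs under its own weight. The stiffness may be any measurable function bounded between positive constants, and the mass may be any nonzero finite measure. When the ends are pinned at two points closer together than the length of the rod, we show that a semidefinite relaxation is exact and that the shape of least energy in space is unique, up to rotation if the pins lie on a vertical line. This shape lies in a vertical plane, does not cross itself, and is the only planar shape that is a local minimizer in space. For a symmetric rod on distinct level pins it is symmetric and is determined by the root of one monotone function. Uniqueness, up to symmetries of the supports, persists with one clamp that does not point straight up, and with two clamps in a common vertical plane that do not enclose the upward direction. For two general clamps it fails, even for a uniform rod of arbitrarily small weight.
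\end{abstract}

\section{Introduction}
\label{sec:intro}

In 1691, the year in which the catenary was found, James Bernoulli posed the problem of the \emph{elastica}, the shape of a weightless rod that resists bending \cite{Levien}. A real cable, wire or pipe has both weight and stiffness, and its equilibria are called \emph{heavy elasticae}. The catenary is given by hyperbolic functions and the elastica by elliptic functions, but no comparable formula is available when both effects are present. The heavy elastica has therefore been studied mainly by asymptotic and numerical methods; see \cite{Plunkett}, the review \cite{Wang}, and the recent paper \cite{CGV}. These methods produce equilibria, of which there may be many, but do not decide which one has the least energy.

Global results are known when one of the two effects is absent. For a chain of rigid links with arbitrary masses and lengths, hung from level supports that are farther apart than the longest link, Gabrys and Sremac \cite{GS} show that a convex relaxation is exact. They deduce that the optimal shape is unique, that a symmetric chain hangs symmetrically, and that the symmetric problem reduces to one monotone equation. For a uniform weightless rod with pinned ends, stability is analyzed in \cite{Maddocks}, and the minimizer is planar and unique up to isometries; see \cite{GM}. Clamped ends are harder even without weight. The uniqueness theorems of Miura \cite{MiuraPhase} and of Miura and Wheeler \cite{MW} concern planar rods that are nearly taut or have monotone curvature, and the latter uses the explicit classification of elasticae. For a heavy rod with one free end, minimizers in the plane are studied in \cite{DDEP}. In that case the position of the far end is unconstrained. We know of no earlier uniqueness theorem for a heavy rod held at both ends that covers all spans and weights, even for a uniform rod confined to a plane.

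We prove such a theorem for rods in space with variable mass and stiffness. In Section~\ref{sec:form} we set up the problem and derive its optimality conditions. In Section~\ref{sec:conv} we prove the main result, Theorem~\ref{thm:main}: with pinned ends the problem has an exact convex relaxation, and the minimizer is planar and unique, up to rotation if the pins lie on a vertical line. In Section~\ref{sec:shape} we describe this minimizer and show that it does not cross itself. In Section~\ref{sec:symm} we reduce the symmetric case to one monotone equation. In Section~\ref{sec:clamp} we extend uniqueness to clamped ends under a condition on the clamps, and we show that some condition is necessary.

Several ingredients are borrowed. That a local minimizer of deficient rank solves a semidefinite relaxation is the principle behind the method of Burer and Monteiro \cite{BM,JBAS}. Identities like \eqref{eq:identity} below, and averaging arguments like the one in Section~\ref{sec:symm}, are familiar from uniqueness proofs for harmonic maps and Ginzburg--Landau minimizers \cite{SS,INSZ}. It is also well known that the differential equation confines a weightless elastica to three dimensions \cite{MiuraSurvey}. With weight the same count gives four dimensions, which is not enough. The step specific to the hanging problem is Lemma~\ref{lem:null}, which combines a balance of moments, a nodal argument in the style of Courant, and the positivity of the mass.

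\section{Formulation of the Problem}
\label{sec:form}

\begin{problem}
An inextensible, naturally straight rod has length $L$, bending stiffness $B(s)$ at arc length $s$, and mass distribution $m$. Its ends are attached at two given points. Find the shapes that minimize the sum of its bending energy and its gravitational energy.
\end{problem}

Let $\gamma:[0,L]\to\R^3$ be the centre line and $u=\gamma'$ its unit tangent. We choose coordinates in which $e=(0,1,0)$ points up, $\gamma(0)=0$, and $\gamma(L)=D=(d,h,0)$ with $d\ge0$. The following assumption is in force throughout.

\begin{assumption}
\label{ass:main}
The function $B$ is measurable and bounded between two positive constants, $m$ is a finite, nonnegative, nonzero Borel measure on $(0,L)$, and $|D|<L$.
\end{assumption}

Point masses and weightless portions are allowed. Integrals without limits are over $[0,L]$. Let $c(s)=m((s,L))$ be the mass beyond $s$. This function is nonincreasing, right-continuous, and not almost everywhere constant. By Fubini's theorem,
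\begin{equation}
\int c\,z\,ds=\int Z\,dm,\qquad\text{where } Z(s)=\int_0^s z .
\label{eq:fubini}
\end{equation}
In units where the gravitational acceleration is $1$, the energy is therefore
\[
E(u)=\int \tfrac12 B|u'|^2+c\,u\cdot e .
\]

The rod leaves its supports in the directions $t_0=u(0)$ and $t_1=-u(L)$. An end is \emph{clamped} if its direction is prescribed and \emph{pinned} if it is free. We write $W\subseteq\R^3$ for the span of $e$, $D$ and the directions of the clamped ends. It will be useful to let the rod move in $\R^N\supseteq\R^3$, so we put
\[
\cA_N=\Big\{u\in H^1(0,L;\R^N)\ :\ |u|=1,\ \int u=D,\ u\text{ has the prescribed values at clamped ends}\Big\}.
\]
Orthogonal maps that fix $W$ pointwise preserve $\cA_N$ and $E$. The problem to be solved is
\begin{equation}
\min\{E(u)\ :\ u\in\cA_3\}.
\label{eq:main}
\end{equation}
Competitors may intersect themselves. Local minimality refers to the $H^1$ topology.

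Let $H$ be the space of scalar $H^1$ functions that vanish at the clamped ends, and let
\[
H_0=\Big\{z\in H:\int z=0\Big\}.
\]
For a unit vector field $u\in H^1$, the map $R(w)=(u+w)/|u+w|$ is smooth for $w$ near $0$ in $H^N$. Its derivative at $0$ is $Pw=w-(w\cdot u)u$. Moreover,
\begin{equation}
w\mapsto\int Pw\quad\text{maps onto }\R^N,
\label{eq:onto}
\end{equation}
even if $w$ is required to be supported in a given interval on which $u$ is not constant. Indeed, a unit vector $a$ orthogonal to the range satisfies $Pa=0$, that is, $u=\pm a$, on that interval. No element of $\cA_N$ is constant, because $|D|<L$.

The set $\cA_N$ is not empty. With pinned ends it contains the tangent of a circular arc. With clamps, we alter this tangent on very short intervals at the ends, and then restore its integral in the middle third using \eqref{eq:onto} and the implicit function theorem. A minimizing sequence is bounded in $H^1$, so a subsequence converges weakly and uniformly. Hence $E$ attains its minimum on $\cA_N$.

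\begin{definition}
Given $u\in\cA_N$ and $\lambda\in\R^N$, let
\[
\sigma=(\lambda-ce)\cdot u-B|u'|^2,\qquad q(\psi,\eta)=\int B\psi'\eta'+\sigma\psi\eta .
\]
We call $u$ an \emph{equilibrium} with multiplier $\lambda$ if, componentwise,
\begin{equation}
q(u,\psi)=\int(\lambda-ce)\psi\qquad\text{for all }\psi\in H .
\label{eq:EL}
\end{equation}
The equilibrium is \emph{certified} if $q(z,z)\ge0$ for all $z\in H_0$.
\end{definition}

We abbreviate $q(z)=q(z,z)$, and for a vector function we let $q(w)$ be the sum over its components. The multiplier is unique, since the difference $a$ of two multipliers satisfies $Pa=0$. By \eqref{eq:EL}, $Bu'$ is absolutely continuous, so $\sigma$ is bounded. Put
\[
\cL\psi=-(B\psi')'+\sigma\psi .
\]
If $\eta\in H^1$, $f$ is bounded, and $q(\eta,\psi)=\int f\psi$ for all $\psi\in H$, then $\eta$ and $B\eta'$ are Lipschitz, $\cL\eta=f$, and $B\eta'=0$ at the pinned ends. A solution of $\cL\eta=f$ is determined by the values of $\eta$ and $B\eta'$ at one point. It changes sign at any interior zero where $B\eta'\ne0$.

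\begin{lemma}
\label{lem:opt}
The following statements hold.
\begin{enumerate}
\item\label{it:first} Every local minimizer of $E$ on $\cA_N$ is an equilibrium.
\item\label{it:id} Let $u$ be an equilibrium, and let $v$ be an $H^1$ unit vector field, possibly in a higher dimension, that agrees with $u$ at the clamped ends. Then
\begin{equation}
E(v)-E(u)=\tfrac12q(v-u)+\lambda\cdot\int(v-u).
\label{eq:identity}
\end{equation}
In particular, a certified equilibrium in $\cA_N$ minimizes $E$ on $\cA_{N'}$ for all $N'\ge N$.
\item\label{it:second} A local minimizer on $\cA_N$ whose values lie in a proper subspace of $\R^N$ is certified.
\item\label{it:five} Every minimizer on $\cA_5$ is certified.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:onto}, the Lagrange multiplier rule applies to $E(R(w))$ under the constraint $\int R(w)=D$. It gives $\lambda$ such that $\int Bu'\cdot(Pw)'=\int(\lambda-ce)\cdot Pw$ for all $w\in H^N$. Since $u'\cdot(Pw)'=u'\cdot w'-(w\cdot u)|u'|^2$, this is \eqref{eq:EL}, and item~\ref{it:first} follows.

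For item~\ref{it:id}, let $w=v-u$. From $|u|=|v|$ we get $u\cdot w=-\frac12|w|^2$. Using \eqref{eq:EL},
\[
E(v)-E(u)=\int\tfrac12B|w'|^2+Bu'\cdot w'+c\,e\cdot w=\int\tfrac12B|w'|^2-\sigma\,u\cdot w+\lambda\cdot w,
\]
which is \eqref{eq:identity}.

For item~\ref{it:second}, let $a$ be a unit vector with $a\cdot u\equiv0$, and let $z\in H_0$. Then $P(za)=za$ has integral zero. By \eqref{eq:onto} and the implicit function theorem there are $v_t\in\cA_N$ with $v_t=u+tza+o(t)$ in $H^1$. Now \eqref{eq:identity} gives $0\le E(v_t)-E(u)=\frac12t^2q(z)+o(t^2)$.

Finally, the components of an equilibrium belong to the space of all $\eta$ with $\cL\eta\in\operatorname{span}\{1,c\}$, which has dimension four. Five components are therefore linearly dependent, and item~\ref{it:five} follows from item~\ref{it:second}.
\end{proof}

\section{Convex Formulation}
\label{sec:conv}

The relaxation in \cite{GS} allows the span to be at least $d$ instead of exactly $d$. It succeeds because the chains considered there pull their supports together. A rod may push its supports apart, and then this relaxation fails: for a sufficiently light rod on level pins, the horizontal segment of length $L$ has less energy than every feasible shape. We relax a different equality.

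For a scalar or vector function $p$, let $p\otimes p$ be the kernel $p(s)\cdot p(t)$. We write $K\succeq0$ if $K=\sum_jz_j\otimes z_j$ for a sequence of scalar functions with $\sum_j\|z_j\|_{H^1}^2<\infty$, and we then set $T(K)=\sum_j\int Bz_j'^2$. This number is the trace of the operator on $L^2$ with kernel $\sqrt{B(s)B(t)}\,\partial_s\partial_tK$. It therefore depends only on $K$, and does so linearly. For pinned ends, consider the following problem in the variables $p=(p_1,p_2)\in H^1(0,L;\R^2)$ and $G$:
\begin{equation}
\min\Big\{\tfrac12T(G)+\int c\,p_2\ :\ G(s,s)=1,\ \int p=(d,h),\ \iint G=|D|^2,\ G-p\otimes p\succeq0\Big\}.
\label{eq:conv}
\end{equation}
If we required $G=p\otimes p$, this would be the problem of a rod confined to a vertical plane. The objective and the first three constraints are linear. The last constraint is convex, because for $\bar p=tp+(1-t)\tilde p$ with $t\in[0,1]$,
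\[
t\,p\otimes p+(1-t)\,\tilde p\otimes\tilde p-\bar p\otimes\bar p=t(1-t)\,(p-\tilde p)\otimes(p-\tilde p)\succeq0 .
\]

Lemma~\ref{lem:opt} provides a certified equilibrium in $\R^5$, and our task is to show that it does not use the extra dimensions. We allow clamps in the next two lemmas, for use in Section~\ref{sec:clamp}.

\begin{definition}
The supports are \emph{arched} if at least one end is clamped and $e$ is a linear combination of the directions of the clamped ends with all coefficients positive.
\end{definition}

Two pins are never arched. For a certified equilibrium let $\cN=\{z\in H_0:q(z)=0\}$. By the Cauchy--Schwarz inequality, a function $z\in H_0$ lies in $\cN$ exactly when $q(z,\cdot)$ vanishes on $H_0$. Equivalently, there is a constant $\kappa(z)$ such that
\begin{equation}
q(z,\psi)=\kappa(z)\int\psi\qquad\text{for all }\psi\in H .
\label{eq:null}
\end{equation}
Thus $\cN$ is a vector space, $\kappa$ is linear, and $\cL z=\kappa(z)$. If $z\in\cN$ vanishes on an interval, then $\kappa(z)=0$, and hence $z=0$ by uniqueness for the differential equation.

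\begin{lemma}
\label{lem:null}
Let $u$ be a certified equilibrium. Every $z\in\cN$ satisfies
\begin{equation}
(Bz')(0)\,t_0+(Bz')(L)\,t_1=\kappa(z)\,D+\Big(\int cz\Big)e,
\label{eq:moment}
\end{equation}
where the term belonging to a pinned end is zero. If the supports are not arched, then $\kappa$ is injective on $\cN$, and so $\dim\cN\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:EL} and $\int z=0$, we have $q(u,z)=-(\int cz)e$. Integrating by parts in the other direction gives $q(u,z)=[Bz'u]_0^L+\kappa(z)D$. Comparing the two expressions proves \eqref{eq:moment}.

Now suppose that $z\in\cN$ is nonzero and $\kappa(z)=0$. Then $\cL z=0$, so $Bz'\ne0$ at every zero of $z$. Hence $z$ has finitely many zeros and changes sign at each interior one. There is at least one interior zero, since $\int z=0$.

We claim that there is only one. Otherwise the interior zeros cut $[0,L]$ into at least three intervals. Let $z_1,z_2\in H$ be the restrictions of $z$ to the first two, extended by zero. Then $q(z_1,z_2)=0$, and $q(z_i)=q(z,z_i)=0$ by \eqref{eq:null}. Some nonzero combination of $z_1$ and $z_2$ has integral zero and therefore lies in $\cN$. It vanishes on the third interval, which is impossible.

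After a change of sign, $z$ is first positive and then negative. Its primitive $Z$ vanishes at both ends, so $Z>0$ on $(0,L)$. By \eqref{eq:fubini},
\[
\int cz=\int Z\,dm>0 .
\]
At a clamped end $z$ vanishes, and its sign pattern forces $Bz'>0$ there. If no end is clamped, \eqref{eq:moment} reads $0=(\int cz)e$, a contradiction. Otherwise \eqref{eq:moment} says that the supports are arched.
\end{proof}

\begin{lemma}
\label{lem:reflect}
Let $u\in\cA_N$ be a certified equilibrium and let $a\in\R^N$. Then $a\cdot u\in\cN$ if and only if $a\perp W$. If $\dim\cN\le1$, then every other minimizer on $\cA_N$ is the reflection of $u$ in a hyperplane containing $W$.
\end{lemma}

\begin{proof}
The function $a\cdot u$ lies in $H_0$ exactly when $a$ is orthogonal to $D$ and to the directions of the clamped ends. By \eqref{eq:EL}, it satisfies \eqref{eq:null} exactly when $a\cdot\lambda-(a\cdot e)c$ is almost everywhere constant, that is, when $a\perp e$. This proves the first claim.

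Let $v\ne u$ be a minimizer. By \eqref{eq:identity}, all components of $v-u$ lie in $\cN$. Thus $v=u+za$ with $z\in\cN$ and $a\in\R^N$ both nonzero. The equation $|v|=|u|$ becomes $z\,(2a\cdot u+|a|^2z)=0$. Since $z$ vanishes on no interval, continuity gives $2a\cdot u=-|a|^2z$. It follows that $a\perp W$ and $v=u-2(a\cdot u)a/|a|^2$.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and both ends are pinned.
\begin{enumerate}
\item\label{it:m1} If $d>0$, then \eqref{eq:main} has exactly one optimal solution $u$. It lies in the vertical plane through the supports, and there is $\varepsilon>0$ such that
\[
E(v)-E(u)\ge\varepsilon\|v-u\|_{H^1}^2\qquad\text{for all }v\in\cA_3 .
\]
\item\label{it:m2} If $d=0$, then the optimal solutions are the rotations about the vertical axis of one solution, which lies in a vertical plane.
\item\label{it:m3} The convex problem \eqref{eq:conv} has the same optimal value as \eqref{eq:main}. If $d>0$, its only optimal solution is $(p,G)=(u,u\otimes u)$.
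\item\label{it:m4} For $v\in\cA_3$ the following are equivalent: $v$ is optimal; $v$ is the tangent of a planar curve and is a local minimizer on $\cA_3$; $v$ is a certified equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ minimize $E$ on $\cA_5$. It is certified by Lemma~\ref{lem:opt}, and $\kappa$ is injective on $\cN$ by Lemma~\ref{lem:null}.

Let $d>0$. The first component of \eqref{eq:moment} is $\kappa(z)d=0$, so $\cN=\{0\}$. By Lemma~\ref{lem:reflect}, $u$ takes its values in the plane $W$, and in particular $u\in\cA_3$. We claim that $q(z)\ge2\varepsilon\|z\|_{H^1}^2$ on $H_0$ for some $\varepsilon>0$. If not, there are $z_j\in H_0$ of norm one with $q(z_j)\to0$, which we may assume converge weakly and uniformly. By lower semicontinuity the limit lies in $\cN$, so it is zero. Then $\int Bz_j'^2=q(z_j)-\int\sigma z_j^2\to0$, contradicting the normalization. Item~\ref{it:m1} now follows from \eqref{eq:identity}.

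Let $d=0$, so that $W=\R e$. All horizontal components of $u$ lie in $\cN$, which has dimension at most one. After a rotation fixing $e$, only the first two components of $u$ are nonzero. Hence $u$ is optimal for \eqref{eq:main}, and so are its rotations about the vertical axis. By Lemma~\ref{lem:reflect}, every other optimal solution is a reflection of $u$ in a vertical plane. Since $u$ lies in a vertical plane, such a reflection of $u$ is also a rotation of $u$. This proves item~\ref{it:m2}.

In both cases we may regard $u$ as a map into $\R^2$. Then $(u,u\otimes u)$ is feasible for \eqref{eq:conv}, with value $E(u)$. Let $(p,G)$ be any feasible point and write $G=p\otimes p+\sum_jz_j\otimes z_j$. The constraints give $\sum_j(\int z_j)^2=0$ and $|p|^2+\sum_jz_j^2=1$. The computation leading to \eqref{eq:identity} applies to $v=(p,z_1,z_2,\dots)$, as all the sums converge absolutely. It shows that the value of $(p,G)$ is
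\[
E(u)+\tfrac12q(p-u)+\tfrac12\sum_jq(z_j).
\]
The components of $p-u$ and the functions $z_j$ all lie in $H_0$. So this value is at least $E(u)$, and for $d>0$ equality requires all of them to vanish. This proves item~\ref{it:m3}.

For item~\ref{it:m4}, we have just shown that optimal solutions are planar. By Lemma~\ref{lem:opt}, planar local minimizers on $\cA_3$ are certified, and certified equilibria are optimal.
\end{proof}

Item~\ref{it:m4} decides whether a computed equilibrium is globally optimal by means of one scalar eigenvalue problem. Sometimes no computation is needed. If the first components of an equilibrium and of its multiplier satisfy $u_1>0$ and $\lambda_1\ge0$, then testing \eqref{eq:EL} with $\psi^2/u_1$ gives
\[
q(\psi)=\int Bu_1^2\big((\psi/u_1)'\big)^2+\lambda_1\psi^2/u_1\ge0 .
\]
Theorem~\ref{thm:main} does not exclude nonplanar local minimizers of higher energy, and we leave their existence open.

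Planarity also settles the pinned problem for a naturally straight and untwisted Kirchhoff rod of noncircular section. Its elastic energy is $\frac12\int B\omega_1^2+B_2\omega_2^2+B_3\omega_3^2$, where $\omega_1,\omega_2$ are the bending strains, $\omega_3$ is the twist, $B_2\ge B$ and $B_3\ge0$. Since $\omega_1^2+\omega_2^2=|u'|^2$, this is at least $\frac12\int B|u'|^2$. Equality holds for a planar curve bent about its first axis. Thus, if the ends are free to rotate, the optimal centre lines are those of Theorem~\ref{thm:main}.

\section{Shape of the Optimal Rod}
\label{sec:shape}

In this section both ends are pinned and $u=(x,y,0)$ is optimal, with multiplier $\lambda=(\mu,\nu,0)$. The number $\mu$ is the horizontal tension. The function $x$ is not identically zero, because $u$ is continuous and not constant. If $d=0$, then $x\in\cN$ and $\mu=\kappa(x)\ne0$. In that case we replace $x$ by $-x$ if necessary, so that $\mu<0$.

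The function $g=\nu-c$ is nondecreasing and right-continuous, and we have $\cL x=\mu$ and $\cL y=g$. The bending moment $M=B(xy'-yx')$, which is $B$ times the signed curvature, therefore satisfies
\begin{equation}
M'=\mu y-gx,\qquad M(0)=M(L)=0 .
\label{eq:M}
\end{equation}
Where $x\ne0$, let $k=\mu y/x-g$. Then $M'=xk$ and $(y/x)'=M/(Bx^2)$. Consequently,
\begin{equation}
k\text{ is nonincreasing on every interval on which }x\ne0\text{ and }\mu M\le0 .
\label{eq:k}
\end{equation}

\begin{lemma}
\label{lem:bumps}
There are no nonzero, nonnegative $\psi_1,\psi_2\in H^1$ with $\psi_1\psi_2=0$, $q(\psi_1)\le0$ and $q(\psi_2)\le0$.
\end{lemma}

\begin{proof}
Given such functions, choose $t>0$ so that $z=\psi_1-t\psi_2$ has integral zero. Then $0\le q(z)=q(\psi_1)+t^2q(\psi_2)$, so $z\in\cN$ and $q(\psi_1)=0$. Hence $\kappa(z)\int\psi_1=q(z,\psi_1)=0$, contradicting Lemma~\ref{lem:null}.
\end{proof}

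\begin{theorem}
\label{thm:shape}
With pinned ends, the optimal rod has the following properties.
\begin{enumerate}
\item\label{it:s1} If $\mu\ge0$, then $x>0$ and the rod is the graph of a convex function.
\item\label{it:s2} If $\mu<0$, there are $0\le s_0<s_1\le L$ such that $x>0$ on $(s_0,s_1)$ and $x<0$ outside $[s_0,s_1]$. The middle arc is the graph of a convex function, and the curvature changes sign at most once on each outer arc.
\item\label{it:s3} The curve $\gamma$ is injective, except that $\gamma(0)=\gamma(L)$ when $D=0$.
\item\label{it:s4} For a fixed rod and fixed $h$, the ratio $\mu/d$ is a strictly increasing function of $d>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record a consequence of $(Bx')'=\sigma x-\mu$. Call a point where $x=Bx'=0$ a double zero. At a double zero we must have $\mu\ne0$, and $x$ has the sign of $-\mu$ in a punctured neighbourhood. A zero at either end of the rod is a double zero.

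\medskip\noindent\emph{Step 1: the case $\mu\ge0$.} Here $d>0$. Write $x^-=\max(-x,0)$ as $z+tx$ with $z\in H_0$. Since $q(x,z)=0$ and $q(x)=\mu d$,
\[
q(z)+t^2\mu d=q(x^-)=-q(x,x^-)=-\mu\int x^-\le0 .
\]
Thus $z=0$. Evaluating at a point where $x>0$ gives $t=0$, so $x\ge0$. Any zero of $x$ would now be a double zero with negative values nearby. Hence $x>0$.

Suppose that $M<0$ on an interval $(a,b)$ with $M(a)=M(b)=0$. Then $k<0$ at points arbitrarily close to $a$, and by \eqref{eq:k} we get $k<0$ on $(a,b)$. This gives $M(b)<0$, a contradiction. So $M\ge0$, which proves item~\ref{it:s1}. In Steps 2--5 we assume $\mu<0$.

\medskip\noindent\emph{Step 2: the sign of $x$.} The restriction $\psi$ of $x$ to a component of $\{x>0\}$ satisfies $q(\psi)=\mu\int\psi<0$. By Lemma~\ref{lem:bumps} there is at most one component. There is at least one, since $\int x\ge0$ and $x\not\equiv0$. Let $s_0<s_1$ be its endpoints. An interior double zero would separate two such components, so $Bx'\ne0$ at every interior zero. Every zero, including one at an end of the rod, is thus adjacent to positive values and equals $s_0$ or $s_1$. Hence $x<0$ outside $[s_0,s_1]$.

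At a zero of $x$ we have $y=\pm1$ and $M=-yBx'$. Therefore $M(s_0)$ is nonzero with the sign of $-y(s_0)$ if $s_0>0$, and $M(s_1)$ is nonzero with the sign of $y(s_1)$ if $s_1<L$.

\medskip\noindent\emph{Step 3: the middle arc.} We claim that there are no points $a<b$ in $(s_0,s_1)$ with $k(a)<0<k(b)$. Suppose there are. The function $k$ is right-continuous and jumps only downward, so it vanishes at $s_*=\inf\{s>a:k(s)>0\}\in(a,b)$. Let $\psi=\mu y-g(s_*)x$. Then $\psi(s_*)=0$, and monotonicity of $g$ gives
\[
\psi(a)\le x(a)k(a)<0,\qquad\psi(b)\ge x(b)k(b)>0 .
\]
The function $\cL\psi=\mu(g-g(s_*))$ is nonnegative before $s_*$ and nonpositive after it. Let $\psi_1=\max(-\psi,0)$ on $[0,s_*]$ and $\psi_2=\max(\psi,0)$ on $[s_*,L]$, both extended by zero. Then
\[
q(\psi_1)=-\int\psi_1\,\cL\psi\le0,\qquad q(\psi_2)=\int\psi_2\,\cL\psi\le0,
\]
contrary to Lemma~\ref{lem:bumps}. This proves the claim. It follows that $M$ is first nondecreasing and then nonincreasing on $[s_0,s_1]$, where either phase may be absent.

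By Step 2, $M(s_0)<0$ implies that $k\to-\infty$ as $s\downarrow s_0$, and $M(s_1)<0$ implies that $k\to+\infty$ as $s\uparrow s_1$. If $M(s_0)<0$, the claim gives $k\le0$ on $(s_0,s_1)$. Then $M(s_1)<0$, so $k\to+\infty$, which is absurd. If $M(s_1)<0$, the claim gives $k\ge0$ and hence $M(s_0)<0$, which we have just excluded. So $M\ge0$ on $[s_0,s_1]$, and the middle arc is convex.

If $s_0>0$, then $M(s_0)>0$, and in fact $M>0$ on $[s_0,s_1)$. Indeed, before a zero of $M$ in this interval $k$ would be negative somewhere. By \eqref{eq:k} it would stay negative, and $M$ would become negative.

\medskip\noindent\emph{Step 4: the outer arcs.} Replacing $u(s)$ by $(x(L-s),-y(L-s),0)$ gives the optimal solution for the reversed rod with $h$ replaced by $-h$. The new curve is a mirror image of the old one and has the same $\mu$. It therefore suffices to treat the first arc, and we assume $s_0>0$.

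Let $(a,b)$ be a component of $\{M>0\}\cap(0,s_0)$. Then $M(a)=0$, so $M'=xk$ is positive at points arbitrarily close to $a$. As $x<0$, we have $k<0$ at these points, and by \eqref{eq:k} on all of $(a,b)$. Thus $M$ increases on $(a,b)$, and $b=s_0$. Hence there is $a_0\in[0,s_0)$ with $M\le0$ on $[0,a_0]$ and $M>0$ on $(a_0,s_0]$. This proves item~\ref{it:s2}.

\medskip\noindent\emph{Step 5: no self-intersection.} Write $\gamma=(X,Y,0)$. Each of the three arcs is a graph over the $X$-axis. Since $X<0$ on $(0,s_0]$ and $X>d$ on $[s_1,L)$, the outer arcs can meet each other only if $\gamma(0)=\gamma(L)$, and only there. By reversal, it remains to compare the first arc with the middle one when $s_0>0$.

As $X(s_1)\ge d\ge0$, each $s\in[0,s_0)$ has a unique partner $s^*\in(s_0,s_1]$ with $X(s^*)=X(s)$, and $s^*<s_1$ when $s>0$. Let $\Delta(s)=Y(s)-Y(s^*)$. Integrating \eqref{eq:M} and using $\int_s^{s^*}x=0$ gives
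\[
|\mu|\,\Delta(s)=M(s^*)-M(s)+\int_s^{s^*}\big(g-g(s_0)\big)x\ \ge\ M(s^*)-M(s),
\]
because the integrand is nonnegative. For $s\le a_0$ we conclude that $\Delta(s)\ge0$. Equality requires $M(s^*)=0$, which forces $s^*=s_1=L$ and $s=0$. Over the interval $[X(s_0),X(a_0)]$ the first arc is a strictly concave graph and the middle arc is a convex graph. Their difference is strictly concave and nonnegative at both ends, so it is positive in between. Together with Step 1, this proves item~\ref{it:s3}.

\medskip\noindent\emph{Step 6: monotonicity.} Let $\tilde u=(\tilde x,\tilde y,0)$ be optimal for a span $\tilde d\ne d$, where both spans are positive. The functions $z=\tilde x-(\tilde d/d)x$ and $\tilde y-y$ lie in $H_0$. They are not both zero, since $|\tilde u|=|u|$. Using $q(x,z)=0$ and $q(x)=\mu d$ in \eqref{eq:identity}, we get
\[
E(\tilde u)-E(u)=\tfrac12q(z)+\tfrac12q(\tilde y-y)+\frac{\mu}{2d}(\tilde d^2-d^2)>\frac{\mu}{2d}(\tilde d^2-d^2).
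\]
Exchanging the two solutions and adding yields $(\tilde\mu/\tilde d-\mu/d)(\tilde d^2-d^2)>0$, which is item~\ref{it:s4}.
\end{proof}

\section{Solutions for a Symmetric Rod}
\label{sec:symm}

\begin{assumption}
\label{ass:symm}
Both ends are pinned, $h=0$, $0<d<L$, and $B$ and $m$ are invariant under $s\mapsto L-s$.
\end{assumption}

Let $\bar c$ be half the total mass. Up to a null set, $c-\bar c$ is odd about $L/2$. It is nonnegative on $(0,L/2)$ and positive near $0$. Let $\mathcal K$ be the set of unit vector fields $(x,y)\in H^1(0,L/2;\R^2)$ that equal $(1,0)$ at $L/2$. For $\mu\in\R$ define
\[
J_\mu(x,y)=\int_0^{L/2}\tfrac12B\,(x'^2+y'^2)+(c-\bar c)\,y-\mu x .
\]

\begin{theorem}
\label{thm:symm}
Under Assumption~\ref{ass:symm}, $J_\mu$ has a unique minimizer $(x_\mu,y_\mu)$ on $\mathcal K$ for each $\mu\in\R$. The function
\[
\phi(\mu)=d-2\int_0^{L/2}x_\mu
\]
is continuous and strictly decreasing, and has exactly one root. The optimal solution of \eqref{eq:main} satisfies $x(L-s)=x(s)$ and $y(L-s)=-y(s)$, and on $[0,L/2]$ it equals $(x_\mu,y_\mu)$ for that root.
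\end{theorem}

\begin{proof}
A minimizer of $J_\mu$ exists by weak compactness. Writing it as $(\cos\theta,\sin\theta)$, we have
\begin{equation}
(B\theta')'=(c-\bar c)\cos\theta+\mu\sin\theta .
\label{eq:theta}
\end{equation}
Given two minimizers $(x,y)$ and $(\tilde x,\tilde y)$, put
\[
V=\Big(\frac{x-\tilde x}2,\ \frac{y-\tilde y}2,\ \frac{y+\tilde y}2\Big),\qquad\bar x=\frac{x+\tilde x}2,\qquad\bar y=-|V| .
\]
Then $(\bar x,\bar y)\in\mathcal K$. Since $|\bar y'|\le|V'|$, its bending energy is at most the mean of the two bending energies. Also $\bar y\le(y+\tilde y)/2$, with strict inequality wherever the minimizers differ. They must therefore agree near $s=0$, where $c>\bar c$. By uniqueness for the initial value problem of \eqref{eq:theta}, they agree everywhere.

If $\mu_j\to\mu$, the corresponding minimizers are bounded in $H^1$, and every weak limit point minimizes $J_\mu$. Hence $\phi$ is continuous. Different values of $\mu$ have different minimizers, since otherwise \eqref{eq:theta} would give $\sin\theta\equiv0$ and then $c=\bar c$ almost everywhere. For $\mu\ne\tilde\mu$ we may thus add the strict inequalities
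\[
J_\mu(x_\mu,y_\mu)<J_\mu(x_{\tilde\mu},y_{\tilde\mu}),\qquad J_{\tilde\mu}(x_{\tilde\mu},y_{\tilde\mu})<J_{\tilde\mu}(x_\mu,y_\mu)
\]
to obtain $(\tilde\mu-\mu)(\phi(\tilde\mu)-\phi(\mu))<0$.

The first two terms of $J_\mu$ are bounded below independently of $\mu$. Comparison with the constant field $(1,0)$ therefore shows that $\phi(\mu)\to d-L<0$ as $\mu\to\infty$. Comparison with a fixed element of $\mathcal K$ whose first component has negative integral shows that $\phi(\mu)>0$ for all sufficiently negative $\mu$. So $\phi$ has exactly one root, which we now call $\mu$.

The reversal in Step 4 of the previous proof preserves \eqref{eq:main} under Assumption~\ref{ass:symm}. By Theorem~\ref{thm:main}, the optimal solution $u=(x,y,0)$ is therefore symmetric, and $y(L/2)=0$. By Theorem~\ref{thm:shape}, the set $\{x>0\}$ is an interval. Being symmetric, it contains $L/2$, so the first half of $u$ belongs to $\mathcal K$. Conversely, every element of $\mathcal K$ with $2\int_0^{L/2}x=d$ extends symmetrically to an element of $\cA_3$ with energy $2J_\mu+\mu d$. The field $(x_\mu,y_\mu)$ is one of these elements and is the only one that minimizes $J_\mu$. Hence it is the first half of $u$.
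\end{proof}

If we formally put $B=0$, then $J_\mu$ can be minimized pointwise, giving $x_\mu=\mu/\sqrt{(c-\bar c)^2+\mu^2}$. The equation $\phi(\mu)=0$ then becomes the continuous form of the equation found in \cite{GS}.

\section{Solutions with Clamped Ends}
\label{sec:clamp}

\begin{theorem}
\label{thm:clamp}
Suppose that Assumption~\ref{ass:main} holds and that either
\begin{enumerate}
\item one end is pinned and the other is clamped in a direction other than $e$, or
\item both ends are clamped, the vectors $D,t_0,t_1$ lie in one vertical plane, and $e\ne\alpha t_0+\beta t_1$ for all $\alpha,\beta>0$.
\end{enumerate}
Then the optimal solution of \eqref{eq:main} is unique up to orthogonal maps that fix $W$ pointwise. Moreover, an equilibrium in $\cA_3$ is optimal if and only if it is certified.
\end{theorem}

\begin{proof}
In both cases the supports are not arched. Let $u$ minimize $E$ on $\cA_5$. By Lemmas~\ref{lem:opt} and~\ref{lem:null}, $u$ is certified and $\kappa$ is injective on $\cN$. If $\cN=\{0\}$, then $u$ takes its values in $W\subseteq\R^3$ by Lemma~\ref{lem:reflect}.

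Otherwise $\cN=\R z$ with $\kappa(z)\ne0$. Then $\dim W\le2$. In the second case this is a hypothesis, and in the first case \eqref{eq:moment} expresses $D$ in terms of $e$ and the direction of the clamp. By Lemma~\ref{lem:reflect}, the component of $u$ orthogonal to $W$ is $zb$ for a fixed vector $b$. An orthogonal map fixing $W$ carries $b$ into $\R^3$ and leaves $\sigma$ unchanged.

In either event $\cA_3$ contains a certified equilibrium with $\dim\cN\le1$. It is optimal, and by Lemma~\ref{lem:reflect} every other optimal solution is its image under a reflection fixing $W$. These images have the same $\sigma$, so they are certified as well. The converse is part of Lemma~\ref{lem:opt}.
\end{proof}

The second case includes all pairs of clamps in a common vertical plane that point horizontally or downward. The last result shows that the hypotheses of that case cannot simply be removed.

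\begin{theorem}
\label{thm:fail}
Let $L=2\pi$, $B=1$, $dm=\delta\,ds$ and $D=(\delta,0,0)$. For every sufficiently small $\delta>0$ there are directions for two clamps such that $W=\R^3$ and \eqref{eq:main} has at least two optimal solutions.
\end{theorem}

\begin{proof}
Let $n=(0,0,1)$. For $\xi\perp n$ with $|\xi|\le\frac12$, prescribe
\[
u(0)=\sqrt{1-|\xi|^2}\,n+\xi,\qquad u(2\pi)=\sqrt{1-|\xi|^2}\,n-\xi .
\]
For $\delta>0$ the space $W$ contains $D$, $e$ and $n$, so it is $\R^3$. In this proof we also allow $\delta=0$, for which the existence argument of Section~\ref{sec:form} is unchanged.

The set of triples $(\xi,\delta,u)$ with $|\xi|\le\frac12$, $0\le\delta\le1$ and $u$ optimal is compact when $u$ is given the uniform topology. To see this, let $(\xi_j,\delta_j)\to(\xi,\delta)$ and let $v$ be feasible for the limiting data. Add to $v$ the affine function that corrects its end values, normalize, and correct the integral using \eqref{eq:onto}. This produces feasible fields for $(\xi_j,\delta_j)$ that converge to $v$ in $H^1$. Optimal solutions $u_j$ are therefore bounded in $H^1$, and each weak limit point is feasible with energy at most $E(v)$. Since $v$ was arbitrary, the limit is optimal.

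Let $F(u)$ be the orthogonal projection of $\int\gamma\,ds$ onto $n^\perp$. We first study $F$ for $\delta=0$. If also $\xi=0$, then $u$ is periodic with mean zero, and Wirtinger's inequality gives $\int|u'|^2\ge2\pi$. Equality holds exactly for the circles $u=n\cos s+b\sin s$, where $b\perp n$ is a unit vector. For these, $F=2\pi b$. By compactness, $F\ne0$ at every optimal solution when $|\xi|$ is small.

For general $\xi$, the function $u+\xi(s-\pi)/\pi$ is periodic with mean zero. Since $\int(s-\pi)u=-\int\gamma$, Wirtinger's inequality for this function reads
\begin{equation}
\int|u'|^2-\frac2\pi|\xi|^2\ \ge\ 2\pi-\frac2\pi\,\xi\cdot F(u)+\frac{2\pi}3|\xi|^2 .
\label{eq:wirt}
\end{equation}
Write $\xi=b\sin\varepsilon$ with $|b|=1$ and $\varepsilon>0$ small. Consider the competitor $n\cos\theta+b\sin\theta$, where
\[
\theta(s)=s+\varepsilon(1-s/\pi)+\eta\sin s .
\]
It has the prescribed end values, and $\int\sin\theta=0$ because $\theta(2\pi-s)=2\pi-\theta(s)$. At $\varepsilon=\eta=0$, the integral $\int\cos\theta$ vanishes and has derivative $-\pi$ with respect to $\eta$. So it vanishes for some $\eta=O(\varepsilon)$, and then the competitor is feasible. It satisfies
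\[
\int\theta'^2=2\pi(1-\varepsilon/\pi)^2+\pi\eta^2=2\pi-4\varepsilon+O(\varepsilon^2)<2\pi .
\]
By \eqref{eq:wirt}, every optimal solution has $\xi\cdot F>0$ when $\xi\ne0$ is small.

We can thus fix $r>0$ such that, for $\delta=0$, every optimal solution satisfies $F\ne0$ if $|\xi|\le r$, and $\xi\cdot F>0$ if $|\xi|=r$. By compactness both statements remain true for all sufficiently small $\delta>0$. Fix such a $\delta$, and suppose that the optimal solution were unique for every $|\xi|\le r$. By compactness it would depend continuously on $\xi$. Then $F$ would be a continuous vector field on a closed disc that points outward along the boundary and has no zero. This contradicts Brouwer's theorem.
\end{proof}

\end{document}
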